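# A short convergence proof for nonconvex stochastic programming, with mixed logit as a special case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastin, Cirillo and Toint showed that limit points of first-order critical points of sample average approximations are almost surely critical for the true stochastic program. Their theorem assumes independent and identically distributed draws, a compact convex feasible set, and a continuously differentiable integrand that is dominated, together with its gradient, by integrable functions. We give a short and self-contained proof, which applies Wald's consistency argument directly to the optimality condition. It uses the scalar strong law of large numbers and no uniform, epigraphical or graphical law. Compactness is not needed, and it is enough to dominate the gradient locally. We also give brief proofs of the accompanying second-order results, under their additional hypotheses. Finally, we show that mixed logit estimation, with smooth utilities whose gradients are locally dominated, is an instance of the first-order theorem.

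## 1. Introduction

An expectation that cannot be computed is commonly replaced, in an optimization problem, by an average over random draws. When the resulting sample average approximation (SAA) is nonconvex, a numerical method can usually deliver only a first-order critical point. Bastin, Cirillo and Toint [5, Theorem 3.1] justified this practice for smooth dominated integrands on a compact convex set: almost surely, the limit points of the computed solutions are critical for the true problem.

The proofs known to us first establish that a sequence of random functions converges, and then take a limit in the optimality condition. In [5], this is done with the uniform law of large numbers (see Jennrich [9], or Shapiro, Dentcheva and Ruszczyński [13, Theorem 7.48]), applied to the gradients. One may use instead an epigraphical law, such as that of Artstein and Wets [1]. Atenas, Jofré, Pérez-Aros and Torregrosa-Belén [2, Lemma 2.10] recently applied a law of this type to directional derivatives. A third route goes through laws for set-valued mappings (Shapiro and Xu [14], Norkin and Wets [12]) or their counterpart for weakly convergent measures (Le [10]). These last two routes also cover nonsmooth problems, for which the uniform law can fail (Tian and Royset [15]). In each case, the work lies in the convergence theorem for functions.

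Our first aim is to remove this intermediate theorem. At a point that is not critical, some feasible point defines a descent direction. The largest slope towards that feasible point, over a small ball, is a single real random variable with negative mean. Its sample mean is eventually negative, and from then on the ball contains no critical point of the SAA problem. Countably many such balls cover all the non-critical points, and this completes the argument.

The device of averaging a supremum over a small ball is due to Wald [16], who used it for global maximizers of a likelihood. Huber [8] adapted it to estimating equations, and it underlies the usual proofs of the laws just mentioned. Chen, Shapiro and Sun [6] also exclude small balls to control the feasible sets of sampled generalized equations, before turning to the uniform law for their solutions. We thus claim no new probabilistic principle. Our contribution is the observation that Wald's device, applied to one slope at a time, proves the whole theorem.

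Our second aim is to shorten the passage to mixed logit models. Their log-likelihood is a sum of logarithms of expectations, so [5] has to run its argument a second time. We remove the logarithms with the Poisson transform of Baker [3] and Barthelmé and Chopin [4], after which the first-order theorem applies as it stands. All references to numbered results of [5] are to the 2003 report.

Section 2 describes the two problems. Section 3 contains the main proof and compares it with the earlier ones. Second-order properties are treated in Section 4 and mixed logit in Section 5, and Section 6 concludes.

## 2. The stochastic program and the mixed logit model

### 2.1. The true and sampled problems

Let $S\subset\mathbb R^m$ be convex, let $(\Omega,\mathcal F,P)$ be a probability space, and let $G:\mathbb R^m\times\Omega\to\mathbb R$ be such that $G(z,\cdot)$ is measurable and integrable for each $z\in S$. The true problem is

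$$\min_{z\in S}\ g(z)=E[G(z,\boldsymbol\omega)].\tag{2.1}$$

The first $N$ terms of a sequence of draws $\omega_1,\omega_2,\dots$ define the SAA problem

$$\min_{z\in S}\ \hat g_N(z)=\frac1N\sum_{i=1}^N G(z,\omega_i).\tag{2.2}$$

A point $z\in S$ is *first-order critical* for a function $f$ on $S$ if

$$f'(z;u-z):=\lim_{t\downarrow0}\frac{f(z+t(u-z))-f(z)}{t}\ \ge\ 0\qquad\text{for all }u\in S.$$

For differentiable $f$, this is the condition used in [5], namely that $-\nabla f(z)$ lies in the normal cone to $S$ at $z$.

### 2.2. Mixed logit estimation

Each individual $i=1,\dots,I$ selects an alternative $j_i$ from a finite set (see Train [17]). The utility $V_{ij}(\theta,\gamma)$ of alternative $j$ depends on a parameter $\theta$ and, measurably, on a random vector $\boldsymbol\gamma$. We write

$$L_{ij}(\theta,\gamma)=\frac{e^{V_{ij}(\theta,\gamma)}}{\sum_l e^{V_{il}(\theta,\gamma)}},\qquad L_i=L_{ij_i}.$$

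The probability of the observed choice and its simulated value, based on draws $\gamma_{i1},\dots,\gamma_{iR}$, are

$$P_i(\theta)=E[L_i(\theta,\boldsymbol\gamma)],\qquad SP_i^R(\theta)=\frac1R\sum_{r=1}^R L_i(\theta,\gamma_{ir}).$$

Both lie in $(0,1]$. Given a closed convex set $\Theta$, which may be the whole space, the true and simulated estimation problems are

$$\min_{\theta\in\Theta}\ -\frac1I\sum_{i=1}^I\ln P_i(\theta),\tag{2.3}$$

$$\min_{\theta\in\Theta}\ -\frac1I\sum_{i=1}^I\ln SP^R_i(\theta).\tag{2.4}$$

## 3. First-order convergence

### 3.1. Convex feasible sets

We call a function $h(z,\omega)$ *locally dominated* if each $z$ has a neighbourhood, relative to the set under consideration, and an integrable function $K$ such that $\|h(y,\omega)\|\le K(\omega)$ for all $y$ in that neighbourhood, for almost every $\omega$. Our assumptions are labelled as in [5].

**A.0** The draws $\omega_1,\omega_2,\dots$ are independent, with common law $P$.

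**A.1** $G(\cdot,\omega)$ is continuously differentiable on $S$ for almost every $\omega$.

**A.2** $G$ is locally dominated on $S$.

**A.3** $\nabla_zG$ is locally dominated on $S$.

In [5], $S$ is compact and the dominations are global, which is a special case. We may suppose that **A.1** holds for every $\omega$, by setting $G(\cdot,\omega)=0$ on a null set. This changes neither $g$ nor, almost surely, any $\hat g_N$.

In the statements below, a single event of probability one serves for all sequences of solutions and all their limit points. The solutions need not be chosen measurably, and they need only be defined for infinitely many $N$. We denote by $B(z,r)$ the open ball with centre $z$ and radius $r$.

Besides the mean value and dominated convergence theorems, we use two standard facts.

- *The strong law of large numbers.* The averages of independent, identically distributed, integrable real random variables converge almost surely to their mean.
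- *Lindelöf's property.* Any family of open subsets of $\mathbb R^m$ has a countable subfamily with the same union.

**Theorem 3.1.** *Let $S$ be convex and suppose that **A.0**, **A.1** and **A.3** hold. Then, almost surely, every limit point in $S$ of a sequence of first-order critical points $z_N^*$ of (2.2) is first-order critical for (2.1).*

*Proof.* For $u,y\in S$, put $h_u(y,\omega)=\langle\nabla_zG(y,\omega),u-y\rangle$. This function is continuous in $y$ and locally dominated. It is also the limit of difference quotients of $G$, which are measurable in $\omega$ and, for small steps, bounded by $K(\omega)\|u-y\|$ by the mean value theorem. Hence $h_u$ is measurable in $\omega$, and dominated convergence gives

$$g'(y;u-y)=E[h_u(y,\boldsymbol\omega)].\tag{3.1}$$

Let $z\in S$ be a point that is not critical for (2.1). Choose $u\in S$ with $E[h_u(z,\boldsymbol\omega)]<0$, and set

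$$M_r(\omega)=\sup_{y\in S\cap B(z,r)}h_u(y,\omega).$$

By continuity, the supremum may be taken over a countable dense subset, so $M_r$ is measurable, and $M_r\to h_u(z,\cdot)$ as $r\downarrow0$. By dominated convergence, we can fix $r$ such that $M_r$ is integrable and $E[M_r]<0$. Write $B_z=B(z,r)$. The strong law shows that, almost surely, for all large $N$,

$$\frac1N\sum_{i=1}^Nh_u(y,\omega_i)\ \le\ \frac1N\sum_{i=1}^NM_r(\omega_i)\ <\ 0\qquad\text{for all }y\in S\cap B_z.\tag{3.2}$$

The left-hand side is $\hat g_N'(y;u-y)$. Thus, almost surely, $B_z$ contains critical points of (2.2) for only finitely many $N$.

The balls $B_z$ do not depend on the sample, and countably many of them cover all the non-critical points of (2.1). Outside the union of the corresponding null events, none of these open balls contains a limit point of $\{z_N^*\}$. $\square$

When $S$ is compact, critical points of (2.2) exist and every sequence of them has a limit point, so this contains Theorem 3.1 of [5] in full.

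### 3.2. Comparison with earlier proofs

Once the cited laws are written out, the earlier proofs contain the same ingredients as ours and several more. The usual proof of the uniform law proceeds as follows.

1. Dominated convergence bounds the mean oscillation of the gradient over small balls by a given $\varepsilon$.
2. Compactness yields a finite cover by such balls.
3. The strong law is applied to the oscillation over each ball, and again to the gradient at its centre.
4. These estimates are combined with the continuity of the expected gradient, and $\varepsilon$ is sent to zero along a sequence.

One then extracts a convergent subsequence of solutions, shows that the sampled gradients converge along it, and takes the limit in the variational inequality.

The proof above retains the appeal to dominated convergence, one covering and one real average per ball. It needs no centre values, no tolerance $\varepsilon$, no continuity of $\nabla g$ and no limit along the solutions, because only the sign in (3.2) matters.

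The epigraphical route is the closest to ours, since it can be made one-sided. It must still bound the limits of the sampled slopes to every accuracy, at all points and in all directions on a common event, before taking the limit in the optimality condition. Here one direction and one radius are chosen for each non-critical point, before any sampling.

The remaining probabilistic ingredient cannot be weakened, because the theorem implies it. Let $X$ be integrable, let $c>E[X]$, and take $S=[0,1]$ and $G(z,\omega)=z(X(\omega)-c)$. The origin is not critical for (2.1), and it is critical for (2.2) exactly when $N^{-1}\sum_{i\le N}X(\omega_i)\ge c$. By the theorem, this almost surely happens only finitely often. Letting $c$ decrease to $E[X]$ along a sequence, and repeating the argument for $-X$, we recover the strong law.

### 3.3. Sampled constraints

After (3.1), the proof did not use the fact that the functions $h_u$ are slopes. We record the general statement.

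**Proposition 3.1.** *Suppose that **A.0** holds. Let $Z\subset\mathbb R^n$, and let $\mathcal H$ be any family of locally dominated functions $h:Z\times\Omega\to\mathbb R$, continuous in $z$ and measurable in $\omega$. Then, almost surely, whenever points $z_N\in Z$ satisfy*

$$\frac1N\sum_{i=1}^Nh(z_N,\omega_i)\ge0\qquad\text{for all }h\in\mathcal H,$$

*each of their limit points $z^*\in Z$ satisfies $E[h(z^*,\boldsymbol\omega)]\ge0$ for all $h\in\mathcal H$.*

*Proof.* If $E[h(z,\boldsymbol\omega)]<0$ for some $h\in\mathcal H$, construct $B_z$ as before, with $h$ and $Z$ in place of $h_u$ and $S$. By (3.2), this ball almost surely contains $z_N$ for only finitely many $N$. Countably many of the balls cover all such points $z$. $\square$

Consider now, on an open set $O\subset\mathbb R^m$, the problem

$$\min_{z\in O}\ g(z)\quad\text{subject to}\quad c_j(z)\ge0\ \ (1\le j\le k),\qquad c_j(z)=0\ \ (k<j\le M),\tag{3.3}$$

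where $c_j(z)=E[H_j(z,\boldsymbol\omega)]$. Its SAA version uses $\hat g_N$ and the sample means $\hat c_{jN}$ of the $H_j$.

**Corollary 3.1.** *Suppose that **A.0** holds, and that $G$ and the $H_j$ are integrable at each point of $O$ and satisfy **A.1** and **A.3** on $O$. Then, almost surely, every limit point in $O\times\mathbb R^M$ of a sequence of Karush–Kuhn–Tucker (KKT) pairs $(z_N^*,\lambda_N^*)$ of the SAA problems is a KKT pair of (3.3).*

*Proof.* The $H_j$ are locally dominated by the mean value theorem, and derivatives commute with expectations as in (3.1). Let $Z$ be the set of $(z,\lambda)\in O\times\mathbb R^M$ with $\lambda_j\ge0$ for $j\le k$. Let $\mathcal H$ consist of the functions

$$\pm\frac{\partial}{\partial z_l}\Big(G-\sum_j\lambda_jH_j\Big)\ \ (l\le m),\qquad H_j,\ \pm\lambda_jH_j\ \ (j\le k),\qquad \pm H_j\ \ (j>k).$$

The two systems of inequalities in Proposition 3.1 are then the sampled and true KKT conditions, and $Z$ is closed in $O\times\mathbb R^M$. $\square$

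The corresponding Theorem 3.2 of [5] takes the uniform convergence of the functions and their gradients as a hypothesis. The corollary is a variant whose hypotheses bear on the integrands.

## 4. Second-order convergence

A limit of local minimizers of (2.2) need not be a local minimizer of (2.1), as an example in [5] shows. Theorem 4.1 of [5] therefore requires that the neighbourhoods of minimality do not shrink. That result is another case of Proposition 3.1.

**Theorem 4.1.** *Suppose that **A.0**–**A.2** hold. Almost surely, the following is true. If, for some $a>0$ and all large $N$, the point $z_N^*\in S$ minimizes $\hat g_N$ over $S\cap B(z_N^*,a)$, then every limit point $z^*\in S$ of $\{z_N^*\}$ is a local minimizer of $g$ on $S$.*

*Proof.* For each rational $a>0$, apply Proposition 3.1 to the functions

$$\max\{a-\|u-z\|,0\}\,\big(G(u,\omega)-G(z,\omega)\big),\qquad u\in S.$$

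The radius in the hypothesis can be decreased to a rational value. For that value, the sample means of these functions are nonnegative at $z_N^*$. Hence $g(u)\ge g(z^*)$ for all $u\in S\cap B(z^*,a)$. $\square$

We turn to Theorem 4.2 of [5], which concerns problem (3.3). Its hypotheses include the almost sure convergence of all the quantities involved, so it suffices to argue along one sample path.

Let $\mathcal L$ and $\mathcal L_N$ be the true and sampled Lagrangians. Let $T$ and $T_N$ be the null spaces of the gradients of the active constraints, at $z^*$ for the true problem and at $z_N^*$ for the sampled one. The linear independence constraint qualification (LICQ) requires that these gradients be linearly independent. A standard projection formula replaces the convergent null-space bases used in [5].

**Theorem 4.2.** *Let the true and sampled functions be twice continuously differentiable, and let KKT pairs $(z_N^*,\lambda_N^*)$ of the SAA problems converge to a KKT pair $(z^*,\lambda^*)$ of (3.3). Suppose that the values, gradients and Hessians of $\hat g_N$ and $\hat c_{jN}$ at $z_N^*$ converge to those of $g$ and $c_j$ at $z^*$, and that the LICQ holds at $z^*$. Then the LICQ holds at $z_N^*$ for large $N$. If moreover, for some $\alpha\ge0$ and all large $N$,*

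$$w^T\nabla^2_{zz}\mathcal L_N(z_N^*,\lambda_N^*)\,w\ge\alpha\|w\|^2\qquad\text{for all }w\in T_N,\tag{4.1}$$

*then $w^T\nabla^2_{zz}\mathcal L(z^*,\lambda^*)\,w\ge\alpha\|w\|^2$ for all $w\in T$.*

*Proof.* Let $\mathcal A$ be the active set at $z^*$. It contains the active set at $z_N^*$ for large $N$. Let $J_N$ have rows $\nabla\hat c_{jN}(z_N^*)^T$, $j\in\mathcal A$. These matrices converge to a matrix $J$ of full row rank, so they eventually have full row rank, which gives the LICQ. For $w\in T=\ker J$, the vector

$$w_N=w-J_N^T(J_NJ_N^T)^{-1}J_Nw$$

lies in $\ker J_N\subset T_N$ and tends to $w$. (If $\mathcal A$ is empty, take $w_N=w$.) Insert $w_N$ in (4.1) and let $N\to\infty$. $\square$

At a local minimizer satisfying the LICQ, (4.1) holds with $\alpha=0$ (Nocedal and Wright [11, Chapter 12]). The second-order necessary condition on $T$ is therefore inherited from local minimizers of the SAA problems. If $\alpha>0$ and strict complementarity holds at $(z^*,\lambda^*)$, we obtain the second-order sufficient condition, and $z^*$ is an isolated local minimizer (Fiacco [7, Theorem 3.2.2]). These are the conclusions of [5, Theorem 4.2], whose curvature bound we read as applying to unit vectors.

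## 5. Application to mixed logit

The population size $I$ is fixed. The assumptions now take the following form.

**A.0ml** The vectors $(\gamma_{1r},\dots,\gamma_{Ir})$, $r=1,2,\dots$, are independent and identically distributed, and each component has the law of $\boldsymbol\gamma$.

**A.1ml** Each $V_{ij}(\cdot,\gamma)$ is continuously differentiable on $\Theta$ for almost every $\gamma$.

**A.3ml** Each $\nabla_\theta V_{ij}$ is locally dominated on $\Theta$.

**Theorem 5.1.** *Let $\Theta$ be closed and convex, and suppose that **A.0ml**, **A.1ml** and **A.3ml** hold. Then, almost surely, every limit point of a sequence of first-order critical points $\theta_R^*$ of (2.4) is first-order critical for (2.3).*

*Proof.* Following the Poisson transform [3, 4], we introduce one free variable per individual. On $S=\Theta\times\mathbb R^I$, with $\omega=(\gamma_1,\dots,\gamma_I)$, define

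$$G((\theta,s),\omega)=\sum_{i=1}^I\big(s_i-e^{s_i}L_i(\theta,\gamma_i)\big).$$

We have $0<L_i\le1$ and

$$\nabla_\theta L_i=L_i\Big(\nabla_\theta V_{ij_i}-\sum_lL_{il}\nabla_\theta V_{il}\Big),$$

whose norm is at most $2\max_l\|\nabla_\theta V_{il}\|$. So $G$ satisfies the assumptions of Theorem 3.1.

Its expectation and its sample mean both have the form $\sum_i(s_i-e^{s_i}p_i(\theta))$, with $p_i=P_i$ and $p_i=SP_i^R$ respectively. The derivative of this function at $(\theta,s)$ in the direction $(u-\theta,v-s)$ is

$$\sum_i\big(1-e^{s_i}p_i(\theta)\big)(v_i-s_i)-\sum_ie^{s_i}p_i'(\theta;u-\theta),$$

where $P_i'$ exists by the argument giving (3.1). Since $v$ is free, $(\theta,s)$ is critical if and only if $s_i=-\ln p_i(\theta)$ for all $i$ and $\theta$ is critical for $-\sum_i\ln p_i$ on $\Theta$. In particular, $\theta_R^*$ lifts to a critical point $(\theta_R^*,s_R^*)$ of the SAA problem for $G$.

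It remains to bound $s_R^*$. For each integer $n$ such that $\Theta_n=\{\theta\in\Theta:\|\theta\|\le n\}$ is nonempty, the random variable $\min_{\theta\in\Theta_n}L_i(\theta,\boldsymbol\gamma)$ takes its values in $(0,1]$ almost surely. By the strong law, almost surely, its sample means have a positive limit for all $i$ and $n$.

On this event, suppose that $\theta_R^*\to\theta^*$ along a subsequence. That subsequence stays in some $\Theta_n$, so the numbers $SP_i^R(\theta_R^*)\le1$ are bounded away from zero along it. Hence $s_R^*$ is bounded along it, and $(\theta_R^*,s_R^*)$ has a limit point $(\theta^*,s^*)\in S$. By Theorem 3.1 this point is critical for $E[G]$, so $\theta^*$ is critical for (2.3). $\square$

This recovers Theorem 5.1 of [5], in both the constrained and the unconstrained case. The further assumption made there, that the estimates remain in a compact set, guarantees that limit points exist.

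## 6. Conclusion

For smooth integrands with locally dominated gradients, sampled independently over a convex feasible set, the consistency of first-order critical points follows from the sign of one real sample mean near each non-critical point. No law of large numbers for functions has to be proved or quoted. The same argument handles KKT pairs under similar assumptions on the constraints, and local minimizers whose neighbourhoods do not shrink. A change of variables brings mixed logit estimation within the scope of the first-order theorem.

The argument is qualitative. It gives no rate of convergence, and it does not say which critical points of the true problem are approached. Those questions, like the bias and variance estimates of [5], require information on the size of the sampling error.
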